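# High Order Control Barrier Functions for a Constant-Speed Unicycle: An Exact Size Threshold for Simply Connected Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** High Order Control Barrier Functions (HOCBFs) and High Order Control Lyapunov-Barrier Functions (HOCLBFs) have been used to keep a constant-speed unicycle inside a planar region. In this paper, we ask which regions admit such a function at all. We consider a symmetric bound on the turn rate, with minimum turning radius $\rho$, and time-invariant $C^2$ barriers that depend on position and have a compact safe region with regular boundary. We prove that a simply connected open set contains the safe region of such a HOCBF if and only if it contains a closed disc of radius $2\rho$. This is twice the radius that the vehicle needs in order to circle. For safe regions of any topology, we prove that the area must exceed $\rho$ times the perimeter, and we obtain the exact threshold for annuli. We also show that no barrier in this class is a HOCLBF on the whole state space. We illustrate the results on discs and corridors.

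## I. Introduction

Control Barrier Functions (CBFs) turn a state constraint into an inequality on the control, which can be enforced by a quadratic program [2]. Exponential CBFs [3] and High Order CBFs (HOCBFs) [4] extend this idea to constraints of higher relative degree. Xiao, Belta and Cassandras [1] introduced High Order Control Lyapunov-Barrier Functions (HOCLBFs) to handle initial states outside the safe set. Their running example is a unicycle that cannot slow down, has a bounded turn rate, and must enter a disc and remain there. Related containment problems arise in geofencing for fixed-wing aircraft [5].

A candidate HOCBF can fail at states where the control drops out of the barrier inequality [6], [7]. Rectified CBFs [7] were designed to overcome this difficulty, and other constructions address input bounds [8], [9]. For vehicles with a minimum turning radius, barriers can also be built directly from turning maneuvers [10]–[12]. These works verify or construct particular barriers. In the opposite direction, de Sa and Ames [13] give topological necessary conditions for CBFs with continuous controllers and safe sets of nonzero Euler characteristic. To our knowledge, no existing result determines how large a region must be for some HOCBF to keep this vehicle inside it.

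In this paper, we determine that size for simply connected regions. We consider a symmetric turn rate bound and time-invariant position barriers with compact, regular safe regions. A HOCBF exists exactly when the region contains a closed disc of twice the minimum turning radius $\rho$. The lower bound allows every shape of the barrier and every differentiable class $\mathcal K$ function, including fractional powers. It also applies to rectified CBFs built from such barriers, if they respect the input bound. Simple connectivity matters: a ring corridor needs width greater than $2\rho$, but the same corridor with one wall across it needs width greater than $4\rho$.

The closest geometric result is the theorem of Pestov and Ionin [14], by which a smooth Jordan curve with absolute curvature at most $1/\rho$ encloses a disc of radius $\rho$. From its proofs (see [15]) we borrow the idea of following the tree of maximal inscribed discs. The factor two comes from a minimum principle for a function of the two ends of a chord, in the spirit of two-point maximum principles such as [16]. Our bound for regions with holes adapts the divergence argument used for prescribed mean curvature equations [17].

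## II. Preliminaries

Consider the unicycle

$$\dot z=v\,e(\theta),\qquad \dot\theta=u,\qquad |u|\le u_{\max}, \tag{1}$$

where $z=(x,y)$, $e(\theta)=(\cos\theta,\sin\theta)$, and $v>0$ is constant. Let $e^\perp(\theta)=(-\sin\theta,\cos\theta)$. The minimum turning radius is $\rho=v/u_{\max}$. We rescale time so that $v=1$ and $|u|\le\kappa:=1/\rho$.

A constraint of relative degree two for (1) has the form $b(z)\ge0$. We call $K=\{z:b(z)\ge0\}$ its *safe region*.

A *class $\mathcal K$ function* is a continuous, strictly increasing function on $[0,\infty)$ that vanishes at zero. An *extended* one has the same properties on $\mathbb R$. Given two such functions $\alpha_1,\alpha_2$, define

$$\psi_1=\nabla b\cdot e+\alpha_1(b),\qquad \psi_2=\dot\psi_1+\alpha_2(\psi_1),$$

$$C=\{(z,\theta):b\ge0,\ \psi_1\ge0\}. \tag{2}$$

**Definition 1** (*HOCBF* [4] *and HOCLBF* [1]). The function $b$ is a HOCBF if there are class $\mathcal K$ functions for which $\sup_u\psi_2\ge0$ on $C$. It is a HOCLBF if there are extended class $\mathcal K$ functions for which this inequality holds at every state.

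For power functions $\alpha_i(s)=p_i\operatorname{sign}(s)|s|^{q_i}$, the barrier is called *Class 1* in [1] if some $q_i<1$, and *Class 2* otherwise.

**Definition 2.** The set $C$ is *controlled invariant* if, from each of its points, some admissible control keeps the state in $C$ for all $t\ge0$.

**Assumption 1.** The function $b:\mathbb R^2\to\mathbb R$ is $C^2$, the region $K$ is nonempty and compact, and $\nabla b\ne0$ wherever $b=0$. The function $\alpha_1$ is $C^1$ on $(0,\infty)$.

This assumption holds throughout. Our negative results use the barrier inequality only where $b>0$, so they cover fractional powers. We omit the assumption in [1] that the coefficient of $u$ in $\psi_2$ has finitely many zeros. For (1), that coefficient is $\nabla b\cdot e^\perp$, which vanishes for at least two headings at every position.

## III. Problem Formulation and Approach

**Problem 1.** Given an open set $D\subset\mathbb R^2$, decide whether (1) has a HOCBF whose safe region lies in $D$.

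To obtain lower bounds, we use a weaker requirement. Write $D^2b$ for the Hessian and put

$$E_\kappa(z,e)=D^2b(e,e)+\kappa|\nabla b\cdot e^\perp|.$$

Then $\max_u\dot\psi_1=E_\kappa+\alpha_1'(b)\nabla b\cdot e$.

**Definition 3** (*Certified region*). A region $K$ is *certified* if it is the safe region of some $b$ such that, for some $\alpha_1$,

$$E_\kappa(z,e)\ge\alpha_1(b)\alpha_1'(b)\quad\text{whenever } b>0,\ \ \nabla b\cdot e=-\alpha_1(b). \tag{3}$$

Every HOCBF satisfies (3). So does every pair $b,\alpha_1$ for which $C$ is controlled invariant. Indeed, if (3) fails at a state, then $\dot\psi_1<0$ nearby for every admissible control, and every trajectory from that state leaves $C$.

**Remark 1** (*Other barriers covered*). The rectified CBF of [7] is

$$b-\max\{0,-\gamma(\dot b+\alpha(b))\}.$$

Here $\alpha,\gamma$ are $C^1$ extended class $\mathcal K$ functions, $\gamma$ is onto, and $\gamma'$ vanishes only at zero. Its safe set is (2) with $\alpha_1(s)=\alpha(s)-\gamma^{-1}(-s)$. The braking-distance construction of [8] corresponds to $\alpha_1(s)=\sqrt{2as}$. Our necessary conditions apply to both whenever their safe sets are controlled invariant under the input bound.

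Our approach is to encode (3) in a potential that tends to infinity at the boundary of its domain. We show that one inequality for this potential propagates along families of inscribed discs of radius less than $2\rho$, and that this is impossible in a region without holes. We then construct barriers that match the resulting bound.

## IV. Existence of High Order Barriers for the Unicycle

**Example.** The point $z+\rho e^\perp$ is constant under $u=\kappa$. Hence $\varepsilon^2-|z+\rho e^\perp|^2$ is a heading-dependent CBF that keeps the vehicle in a disc of radius $\rho+\varepsilon$. This is the turning-circle idea of [10], [11].

A set of the form (2), in contrast, contains every heading at a maximizer of $b$. This observation alone does not solve Problem 1. At the center of a sufficiently long rectangle of width just above $2\rho$, every heading is recoverable: the vehicle turns parallel to the long sides and then moves onto a circle. We will nevertheless show that this rectangle contains no certified region.

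### A. Restrictions on the Class $\mathcal K$ Functions

We first explain why Problem 1 concerns HOCBFs rather than HOCLBFs.

**Theorem 1.** Under Assumption 1, the following hold even if $u$ is unbounded.

1. The function $b$ is not a HOCLBF for (1).
2. If $b$ is a HOCBF, then $\int_0^1ds/\alpha_2(s)<\infty$. In particular, it is not of Class 2.

*Proof.* 1) For small $\varepsilon>0$, we have $|\nabla b|>\alpha_1(\varepsilon)$ on $\{b=\varepsilon\}$. Thus $\psi_1$ has a negative minimum on the compact set $\{b\ge\varepsilon\}\times S^1$.

At a minimizer, $\partial_\theta\psi_1=0$ and $\nabla b\cdot e<0$. The second inequality shows that $z-se\in\{b\ge\varepsilon\}$ for small $s>0$, so minimality gives $\nabla_z\psi_1\cdot e\le0$. Therefore $\dot\psi_1\le0$ for every $u$, and $\psi_2\le\alpha_2(\psi_1)<0$.

2) Let $\mu=\alpha_1(b)-|\nabla b|$. Start at a point with $b>0$ and $\mu<0$, and follow the flow of $\nabla b$. The gradient never vanishes in finite time. Its norm has lower limit zero because $b$ is bounded above. Hence $\mu$ becomes positive at some finite time.

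Traverse this path backward at unit speed, with heading $e=-\nabla b/|\nabla b|$. Along it, $\psi_1=\mu$ and $\partial_\theta\psi_1=0$. The HOCBF inequality therefore gives $\dot\mu\ge-\alpha_2(\mu)$ while $\mu>0$. Since $\mu$ reaches zero in finite time, the integral converges. ∎

### B. A Necessary Condition for Simply Connected Regions

**Lemma 1** (*Potential*). Let $K$ be certified and let $\bar\kappa>\kappa$. There are a nonempty open set $\Omega\subset K$ and a function $W\in C^2(\Omega)$, tending to $+\infty$ at $\partial\Omega$, such that

$$D^2W(e,e)\le\bar\kappa|\nabla W\cdot e^\perp|\quad\text{whenever } |e|=1,\ \ \nabla W\cdot e=1. \tag{4}$$

*Proof.* Let $M$ be the maximum of $E_\kappa$ on $K\times S^1$. There is $c_0>0$ such that, for all small $\delta>0$,

$$|\nabla b|\ge c_0>\alpha_1(\delta)\quad\text{on } \{0<b\le\delta\}.$$

At each point of this collar, some heading has $\psi_1=0$. By (3), $\alpha_1\alpha_1'\le M$ on $(0,\delta]$, so $\alpha_1(s)^2\le2Ms$ there.

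Choose $\delta_0\in(0,\delta)$ and a nondecreasing $C^1$ function $\zeta$ that vanishes exactly on $[0,\delta_0]$, equals one on $[\delta,\infty)$, and satisfies $s\zeta'(s)\le\delta$. A slowly varying function of $\ln s$ has these properties. For $\tilde\alpha=\zeta\alpha_1$,

$$\tilde\alpha\tilde\alpha'=\zeta^2\alpha_1\alpha_1'+\zeta\zeta'\alpha_1^2\le\alpha_1\alpha_1'+2M\delta.$$

Suppose that $\nabla b\cdot\tilde e=-\tilde\alpha(b)$ in the collar. There is a unit vector $e$ with $\nabla b\cdot e=-\alpha_1(b)$ and $|e-\tilde e|=o(1)$, uniformly as $\delta\to0$. Also, $|\nabla b\cdot\tilde e^\perp|\ge c_0-o(1)$. For small $\delta$, it follows that

$$E_{\bar\kappa}(z,\tilde e)\ge E_\kappa(z,e)+(\bar\kappa-\kappa)c_0-o(1)\ge\tilde\alpha\tilde\alpha'.$$

Thus (3) holds with $\bar\kappa$ and $\tilde\alpha$ in the collar. It also holds where $b>\delta$, since $\tilde\alpha=\alpha_1$ there.

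Set $\Omega=\{b>\delta_0\}$ and $W=\int_b^\delta ds/\tilde\alpha(s)$. This tends to infinity at $\partial\Omega$, because $\tilde\alpha$ is $C^1$ near its zero $\delta_0$. We have $\nabla W=-\nabla b/\tilde\alpha$, and when $\nabla W\cdot e=1$,

$$D^2W(e,e)=\frac{\tilde\alpha\tilde\alpha'-D^2b(e,e)}{\tilde\alpha}\le\bar\kappa|\nabla W\cdot e^\perp|. \qquad ∎$$

For the rest of this subsection, fix such a $W$ and set $W=+\infty$ outside $\Omega$. It is then continuous as a map into $(-\infty,+\infty]$.

**Lemma 2** (*Minima on circles*). Let $c(s)$ traverse a circle of curvature $k>\bar\kappa$ at unit speed, with tangent $e$ and outward normal $n$. At a finite, two-sided local minimum of $W(c(s))-s$,

$$\nabla W=e-\lambda n\quad\text{for some }\lambda\ge0.$$

*Proof.* The first derivative gives $\nabla W\cdot e=1$. The second derivative and (4) give

$$k\,\nabla W\cdot n\le D^2W(e,e)\le\bar\kappa|\nabla W\cdot n|.$$

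Since $k>\bar\kappa$, we have $\nabla W\cdot n\le0$. ∎

**Definition 4** (*Blocked gate*). A *gate* is a parametrized circular arc

$$O+Re(\phi),\qquad \phi_-\le\phi\le\phi_+,$$

with $0<R<2/\bar\kappa$ and $0<\phi_+-\phi_-\le2\pi$. A *window* is a possibly degenerate subinterval $[\xi,\eta]$ of length at most $\pi$. Its cost is

$$J(\xi,\eta)=W\!\left(O+\tfrac R2\big(e(\xi)+e(\eta)\big)\right)+\tfrac R2(\eta-\xi). \tag{5}$$

A window is *widest* if its length is $\min\{\pi,\phi_+-\phi_-\}$. It is an *end window* if $\xi=\phi_-$ or $\eta=\phi_+$. The gate is *blocked* if no end window costs less than a widest window.

The argument of $W$ in (5) is the midpoint of a chord. All widest windows have the same midpoint $Y$, and hence the same cost. If the gate is at least a semicircle, then $Y=O$. Otherwise, $Y$ is the midpoint of its two ends.

The midpoints of the end windows form two circular arcs of radius $R/2$, running from $Y$ to the ends of the gate. We call them its *wings*. If $s$ is arclength from $Y$, the gate is blocked exactly when

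$$W(c(s))-s\ge W(Y)\quad\text{on both wings}. \tag{6}$$

The next two lemmas show how this property propagates.

**Lemma 3** (*Joining gates*). If a gate is divided into finitely many consecutive gates and all of them are blocked, then it is blocked.

*Proof.* Let the division angles be $\phi_0<\dots<\phi_N$, including the two ends. Consider the compact set of windows that contain at least one $\phi_j$. It includes all end windows of the whole gate. If $J$ is identically infinite on this set, the gate is blocked. Otherwise, choose a minimizer $[\xi,\eta]$ of greatest length $\Delta$. It suffices to show that this window is widest.

Suppose that it is not. Then $\Delta<\pi$ and $[\xi,\eta]\ne[\phi_0,\phi_N]$.

If no division angle lies in $(\xi,\eta)$, the window is an end window of one piece. That piece is blocked, so its widest end windows are also minimizers. Since $\Delta<\pi$ is maximal, $[\xi,\eta]$ must be the entire piece.

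Thus either a division angle lies in $(\xi,\eta)$, or $\xi$ and $\eta$ are distinct division angles. In both cases $\Delta>0$, and a small change of one endpoint leaves a division angle in the window.

Condition (4) is invariant under reflection, so we may assume $\eta<\phi_N$. Then $\eta$ can vary in both directions. As $\eta$ decreases, the midpoint moves on a circle of radius $R/2$, with tangent $-e^\perp(\eta)$ and outward normal $e(\eta)$. Along this circle, $J$ equals $W-s$ up to a constant. Lemma 2 gives

$$\nabla W=-e^\perp(\eta)-\lambda e(\eta),\qquad\lambda\ge0.$$

Consequently,

$$\partial_\xi J=\tfrac R2\big(\nabla W\cdot e^\perp(\xi)-1\big)=-\tfrac R2(1+\cos\Delta+\lambda\sin\Delta)<0.$$

Increasing $\xi$ lowers the cost, which is a contradiction. ∎

**Lemma 4** (*Moving a gate*). Let $P_\pm=(\pm a,0)$ lie outside $\Omega$, where $a\ge0$. For $\tau\in[\tau_0,\tau_1]$, consider the circle through $P_\pm$ with center $O_\tau=(0,\tau)$ and radius $R_\tau=\sqrt{a^2+\tau^2}$. Let $G_\tau$ be its arc from $P_+$ to $P_-$ in $\{y\ge0\}$. If $a=0$, assume $\tau_0>0$, so that $G_\tau$ is a full circle.

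Suppose that $R_\tau<2/\bar\kappa$ throughout. If $G_{\tau_1}$ is blocked, then so is $G_{\tau_0}$.

*Proof.* By splitting the interval at zero, we may assume that $\tau_1\le0$ or $\tau_0\ge0$. Put $\omega=0$ in the first case and $\omega=1$ in the second. The wings $c_\pm(\tau,s)$, $0\le s\le L(\tau)$, depend smoothly on $(\tau,s)$ and start at $Y_\tau=(0,\omega\tau)$. Minimize

$$F_\pm(\tau,s)=W(c_\pm(\tau,s))-s-\omega\tau$$

over both families.

Suppose that $G_{\tau_0}$ is not blocked. By (6), the minimum is finite and is smaller than $F_\pm(\tau_0,0)$. It is not attained at $s=L(\tau)$, where $W=+\infty$.

We next exclude a minimizer with $s>0$ and $\tau<\tau_1$. Each wing lies on the circle

$$(c-P_\pm)\cdot(c-O_\tau)=0,$$

whose outward normal is $n=(2c-P_\pm-O_\tau)/R_\tau$. Differentiation in $\tau$ gives

$$\partial_\tau c\cdot n=\frac{c\cdot(0,1)}{R_\tau}>0\qquad(0<s<L(\tau)).$$

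With $e=\partial_sc$, we have $\partial_\tau e\cdot e=0$, and hence

$$\partial_s(\partial_\tau c\cdot e)=-\frac2{R_\tau}\,\partial_\tau c\cdot n<0.$$

At $s=0$, $|\partial_\tau c|=\omega$. Therefore $\partial_\tau c\cdot e<\omega$ for $s>0$. At the supposed minimizer, Lemma 2 yields

$$\partial_\tau F_\pm=\partial_\tau c\cdot e-\lambda\,\partial_\tau c\cdot n-\omega<0,$$

which is impossible because $\tau$ can increase.

Every minimizer thus has $s=0$ or $\tau=\tau_1$. Since $G_{\tau_1}$ is blocked, there is a minimizer with $s=0$, and necessarily $\tau>\tau_0$.

If $\omega=0$, then $F_\pm(\tau,0)$ does not depend on $\tau$, a contradiction. If $\omega=1$, then $\tau>0$, and the wings leave $O_\tau$ in the directions $(\pm\tau,a)/R_\tau$. By minimality, the derivative of $W$ in each of these directions is at least one. Averaging gives

$$\frac a{R_\tau}\,\partial_yW\ge1.$$

Since $\tau$ can decrease, minimality also gives $\partial_yW\le1$. These inequalities contradict $0\le a<R_\tau$. ∎

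**Theorem 2.** If a simply connected open set $D\subset\mathbb R^2$ contains a certified region, then it contains a closed disc of radius $2\rho$.

*Proof.* Let $K\subset D$ be certified. We may assume $D\ne\mathbb R^2$. By the Riemann mapping theorem, there is a bounded Jordan domain $D'$ with $K\subset D'$ and $\overline{D'}\subset D$. Let $r'$ be the largest radius of an open disc in $D'$. It suffices to prove $r'\ge2\rho$.

Suppose otherwise. Choose $\bar\kappa>\kappa$ and $\varepsilon>0$ with

$$r'+\varepsilon<2/\bar\kappa,\qquad 2\varepsilon<\operatorname{dist}(K,\partial D'),$$

and take $W$ from Lemma 1. Choose a finite set $S\subset\partial D'$ such that $d(z):=\operatorname{dist}(z,S)<\varepsilon$ on $\partial D'$. We call its elements *sites*. All sites lie outside $\Omega$.

For $O\in D'$, we have $d(O)\le r'+\varepsilon<2/\bar\kappa$. The nearest sites therefore divide the circle with center $O$ and radius $d(O)$ into gates, which we call the gates at $O$. A single nearest site gives one gate of angle $2\pi$.

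If $d(O)\le\varepsilon$, the closed disc bounded by this circle misses $K$, so every cost (5) is infinite. Thus

$$\text{a gate on this circle can be unblocked only if } d(O)>\varepsilon. \tag{7}$$

*Start.* Take $O\in\Omega$ and regard its full circle as a gate beginning and ending at a nearest site. The wings leave $O$ in opposite directions. The derivative of $W$ cannot be at least one in both, so (6) fails. By Lemma 3, some gate at $O$ is unblocked.

*Step.* Given an unblocked gate at $O\in D'$, choose coordinates in which it is $G_{\tau_0}$ of Lemma 4. Let $\tau_1\in(\tau_0,\infty]$ be the first larger parameter at which $G_\tau$ contains a site other than its ends. As $\tau$ increases, the disc grows only in the upper half-plane. Hence $d(O_\tau)=R_\tau$ up to $\tau_1$, and for $\tau_0<\tau<\tau_1$ the only nearest sites are $P_\pm$.

On this range, as long as $O_\tau$ stays in $D'$, Lemma 4 shows that $G_\tau$ is unblocked. By (7), $d(O_\tau)>\varepsilon$. Since $d<\varepsilon$ on $\partial D'$, the center cannot reach $\partial D'$. As $D'$ is bounded, $\tau_1$ is finite and $O_{\tau_1}\in D'$.

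The new sites divide the unblocked gate $G_{\tau_1}$ into at least two pieces. By Lemma 3, one of them is unblocked. It is a gate at $O_{\tau_1}$, so the step can be repeated indefinitely.

*Contradiction.* After one step, the chosen gate has two distinct ends. After two steps, each center reached has at least three nearest sites, so it is a vertex of the Voronoi diagram of $S$. Every later step traverses a Voronoi edge inside $D'$. Consecutive edges differ, because the chosen piece always has a new site as an end.

We obtain an infinite walk without backtracking in a finite planar graph. Its edges contain a cycle, which is a simple closed polygon in $D'$. The inside of this polygon meets the interior of some Voronoi cell. That interior is connected and meets no Voronoi edge, so it lies inside the polygon, together with its site. But $D'$ is simply connected, so the inside of the polygon lies in $D'$, which contains no site. ∎

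### C. Construction of HOCBFs

Once a disc of radius greater than $2\rho$ fits, an entire convex region with sufficiently small boundary curvature can be certified.

**Theorem 3.** Let $K$ be a compact convex set whose boundary is $C^\infty$ and has curvature in $(0,\kappa)$. Suppose that $K$ contains a disc of radius greater than $2\rho$. Then $K$ is the safe region of a smooth HOCBF satisfying Assumption 1, with

$$\alpha_1(s)=s,\qquad \alpha_2(s)=p_2s^{1/3}$$

for some $p_2>0$. The corresponding set $C$ is controlled invariant.

*Proof.* *Step 1: level curves.* Place the origin at the center of a disc of radius $r_2>2\rho$ in $K$, and write $r=|z|$. The support function $h(\phi)$ of $K$ satisfies $h\ge r_2$ and $h+h''>\rho$.

Take $r_1\in(2\rho,r_2)$ and a smooth nondecreasing function $\zeta$ that is zero on $(0,r_1]$ and one on $[r_2,\infty)$. Put $h_\tau=\tau+\zeta(\tau)(h-r_2)$. Then $\partial_\tau h_\tau\ge1$. If $r_1$ is close enough to $r_2$, we also have

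$$h_\tau+h_\tau''=(1-\zeta)r_2+\zeta(h+h'')+\tau-r_2>\rho\qquad(\tau\ge r_1).$$

The convex curves with support functions $h_\tau$ are therefore the level curves $\{g=\tau\}$ of a smooth function $g$ without critical points on $\mathbb R^2\setminus\{0\}$. With $g(0)=0$, we have $g=r$ for $r\le r_1$ and $K=\{g\le r_2\}$.

On $A=\{r_1\le g\le r_2\}$, these curves have curvature less than $\kappa$. By compactness, there is a positive $\delta<\min\{1,\,r_2-r_1,\,\min_A|\nabla g|\}$ such that

$$D^2g(e,e)+2\delta<\kappa|\nabla g\cdot e^\perp|\quad\text{if } z\in A,\ \ |\nabla g\cdot e|\le\delta. \tag{8}$$

*Step 2: the barrier.* Choose $r_0>0$ with $r_1-r_0>2\rho$, and a smooth function $V$ on $(0,\infty)$ as follows.

- On $(0,r_0)$, $V>1$, and $V(\tau)=1/\tau$ near zero.
- Near $r_0$, $V(\tau)^2=1-(\tau-r_0)^3$.
- On $(r_0,r_1]$, $0<V<1$ and $\sigma=\sqrt{1-V^2}$ satisfies $0\le\sigma'\le\kappa/2$. Near $r_1$, $V=\delta$.
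- On $[r_1,r_2)$, $0<V\le\delta$ and $V'\ge-2$. Near $r_2$ and beyond it, $V(\tau)=r_2-\tau$.

The third requirement can be met because $\kappa(r_1-r_0)/2>1$, and the fourth because $\delta<r_2-r_1$.

Let $B$ solve $B'=-B/V$ on $(0,r_2)$, with $B(\tau)=r_2-\tau$ near $r_2$ and beyond it. Set $b=B\circ g$. Near the origin, $b$ is a positive multiple of $\exp(-r^2/2)$. Thus $b$ is smooth, has safe region $K$, and satisfies Assumption 1. Away from the origin,

$$\psi_1=|B'(g)|\big(V(g)-\nabla g\cdot e\big).$$

Let $H=\max_u\dot\psi_1$ and $Z=C\cap\{\psi_1=0\}$. On $Z$,

$$H=|B'|\big[VV'-D^2g(e,e)+\kappa|\nabla g\cdot e^\perp|\big]. \tag{9}$$

On $A$, the bracket is positive by (8). For $r_0<r\le r_1$, it equals $\sigma(\kappa-\sigma'-\sigma/r)$, which is positive because $\sigma'\le\kappa/2$ and $\sigma\le\kappa(r-r_0)/2$.

The remaining points of $Z$ have $r=r_0$ and a radially outward heading. Call this set $Z_0$. There $H=0$.

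*Step 3: the function $\alpha_2$.* We claim that $\operatorname{dist}((z,\theta),Z)\le c\,\psi_1^{1/3}$ on $C$ for some constant $c$. By compactness, it suffices to check this near each point of $Z$.

On $Z\setminus Z_0$, we have $\partial_\theta\psi_1\ne0$. Nearby, a change of heading of size $O(\psi_1)$ therefore reaches $Z$.

Near $Z_0$, let $\chi$ be the angle from the outward radial direction to the heading. Then $\psi_1$ is a smooth positive multiple of

$$\sin^2\chi-(r-r_0)^3. \tag{10}$$

Moving radially to $r=r_0+|\sin\chi|^{2/3}$ reaches $Z$. This move has size $O(\psi_1^{1/3})$, because $(s-t)^3\le4(s^3-t^3)$ for real $s\ge t$. The claim follows.

Since $H$ is locally Lipschitz and nonnegative on $Z$, we obtain $H\ge-p_2\psi_1^{1/3}$ on $C$ for large $p_2$. Hence $b$ is a HOCBF.

*Step 4: invariance.* From each point of $C$, some constant control keeps $\psi_1\ge0$ for a positive time. This is immediate where $\psi_1>0$ or $H>0$. From $Z_0$, use $u=\kappa$. Then $\chi=\kappa t+o(t)$ and $|r-r_0|\le t$, so (10) is positive for small $t>0$. In every case, $\dot b\ge-b$ also keeps $b\ge0$.

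The viability theorem [18] applies to a continuous, bounded differential inclusion with compact convex values. It states that a closed set is controlled invariant if, at each of its points, some admissible velocity lies in its contingent cone. The short trajectories just constructed verify this condition for $C$. ∎

**Corollary 1** (*Solution to Problem 1 for simply connected sets*). For a simply connected open set $D\subset\mathbb R^2$, and barriers satisfying Assumption 1, the following are equivalent.

1. $D$ contains the safe region of a HOCBF for (1).
2. $D$ contains the safe region of some $b$ for which a set of the form (2) is controlled invariant.
3. $D$ contains a closed disc of radius $2\rho$.

*Proof.* Each of the first two statements gives a certified region, so it implies the third by Theorem 2. If the third holds, then $D$ contains a slightly larger closed disc. Theorem 3, applied to that disc, gives the first two. ∎

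**Remark 2.** On $Z_0$, every control satisfies the HOCBF inequality, but driving straight leaves $C$. A controller must choose a turning direction there. This is why Step 4 proves controlled invariance separately.

### D. Regions with Holes

**Theorem 4.** Every certified region $K$ satisfies

$$\operatorname{Area}(K)>\rho\,\operatorname{Length}(\partial K). \tag{11}$$

An open annulus $0<R_1<r<R_2$ contains the safe region of a HOCBF satisfying Assumption 1 if and only if $R_2-R_1>2\rho$.

*Proof.* On $\{b>0\}$, let $W=\int_b^1ds/\alpha_1(s)$. The last calculation in Lemma 1 shows that (4) holds with $\kappa$ in place of $\bar\kappa$.

Put $m=|\nabla W|$. Where $m>1$, define $\nu=\nabla W/m$ and $\sigma=\sqrt{1-m^{-2}}$. Set $\sigma=0$ elsewhere. The unit vectors $m^{-1}\nu\pm\sigma\nu^\perp$ both satisfy $\nabla W\cdot e=1$. Averaging (4) over them gives

$$m^{-2}D^2W(\nu,\nu)+\sigma^2D^2W(\nu^\perp,\nu^\perp)\le\kappa m\sigma.$$

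We also have

$$\nu\cdot\nabla\sigma=\frac{D^2W(\nu,\nu)}{m^3\sigma},\qquad \operatorname{div}\nu=\frac{D^2W(\nu^\perp,\nu^\perp)}m.$$

It follows that $\operatorname{div}(\sigma\nu)\le\kappa$ wherever $\sigma>0$.

The function $\operatorname{div}\nu$ is bounded on this set, since $\nabla b$ does not vanish on the compact set $K\cap\{|\nabla b|\ge\alpha_1(b)\}$. Hence the locally Lipschitz field $\max\{\sigma-\varepsilon,0\}\nu$ has divergence at most $\kappa+O(\varepsilon)$ on $\{\sigma>\varepsilon\}$, and zero almost everywhere else.

Apply the divergence theorem on $\{b\ge\delta\}$, and let $\delta\to0$ and then $\varepsilon\to0$. At $\partial K$, $\sigma$ tends to one and $\nu$ tends to the outward normal. Therefore

$$\operatorname{Length}(\partial K)\le\kappa\operatorname{Area}\{\sigma>0\}.$$

Since $\sigma=0$ near a maximizer of $b$, this proves (11).

For the annulus, put

$$\kappa_0=\frac2{R_2-R_1},\qquad \sigma_0(r)=\frac{\kappa_0}2\left(r-\frac{R_1R_2}r\right).$$

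The function $\sigma_0$ increases from $-1$ to $1$, vanishes at $r_*=\sqrt{R_1R_2}$, and satisfies $\sigma_0'+\sigma_0/r=\kappa_0$. Thus the field $\sigma_0z/r$ has norm at most one and divergence $\kappa_0$. Every safe region in the annulus then satisfies $\kappa_0\operatorname{Area}(K)\le\operatorname{Length}(\partial K)$, so (11) requires $\kappa_0<\kappa$.

Conversely, suppose that $\kappa_0<\kappa$. After shrinking the annulus slightly, it suffices to construct a HOCBF for its closure. On each side of $r=r_*$, use Step 2 of Theorem 3 with $g=|r-r_*|$. With derivatives taken in $r$, the bracket in (9) becomes

$$\sigma\big(\kappa\mp(\sigma'+\sigma/r)\big),$$

where the upper sign applies for $r>r_*$. For $\sigma=|\sigma_0|$, this is $\sigma(\kappa-\kappa_0)$.

On each side, modify $|\sigma_0|$ so that it is zero up to some small $g=g_0$, equals $(g-g_0)^{3/2}$ just beyond $g_0$, and makes $V=\sqrt{1-\sigma^2}$ equal to the distance to the wall near the wall. This requires an arbitrarily small uniform change in $\sigma$ and an arbitrarily small increase in $d\sigma/dg$. The bracket therefore stays positive where $\sigma>0$.

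For $g<g_0$, choose $V>1$ as in Step 2. Scale the two functions $B$ to agree at $g=0$, so that $b$ is a multiple of $\exp(-(r-r_*)^2/2)$ near $r_*$. Steps 3 and 4 apply with $g-g_0$ in place of $r-r_0$, and with $\chi$ measured from $\nabla g$. ∎

## V. Case Study

We use the parameters of [1], where $v=1.732$ m/s and the target disc has radius $R=4$ m. The conclusions follow from the theorems and involve no simulation.

### A. The Target Disc

The vehicle can circle inside the open disc when $u_{\max}>v/R=0.433$ rad/s. By Corollary 1, a HOCBF exists there exactly when $u_{\max}>2v/R=0.866$ rad/s.

The convergence and chattering studies in [1] use $u_{\max}=0.6$ rad/s, for which $2\rho\approx5.77$ m. No region inside the disc is certified, whatever $b$ and $\alpha_1$ are chosen under Assumption 1.

The complete example in [1] uses $u_{\max}=0.9$ rad/s, for which $2\rho\approx3.85$ m. Theorem 3 then certifies the entire disc. However, the quadratic $b=R^2-r^2$ is not a HOCBF for any turn rate. In rescaled time, a radially outward heading gives $\psi_1=\alpha_1(R^2-r^2)-2r$. This vanishes at some $r\in(0,R)$, where $\dot\psi_1=-2-2r\alpha_1'(b)<0$ for every control.

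These statements concern the validity of a barrier on its whole safe set. They do not contradict the success of the individual trajectories simulated in [1].

### B. Corridors

Corollary 1 and Theorem 4 give the following exact thresholds.

| Open region | A HOCBF exists exactly when | Threshold at $u_{\max}=0.9$ rad/s |
|---|---|---|
| Rectangle with shorter side $w$ | $w>4\rho$ | 7.70 m |
| Ring of width $w$ | $w>2\rho$ | 3.85 m |
| Ring of width $w$, cut by one radial wall | $w>4\rho$ | 7.70 m |

For example, a ring of width 6 m admits a HOCBF. After one wall is placed across it, no HOCBF has its safe region anywhere in the corridor, however long the corridor is. The vehicle can still circle safely away from the wall.

## VI. Conclusion

For a constant-speed unicycle with a symmetric turn rate bound, we have shown that a simply connected open set admits a position-based HOCBF with a compact, regular safe region exactly when it contains a closed disc of twice the turning radius. The loss relative to turning-circle barriers comes from the form of the safe set (2), so tuning the class $\mathcal K$ functions or rectifying the barrier does not remove it. For regions with holes, we obtained an area–perimeter bound and the exact threshold for annuli. Exact thresholds for general regions with holes, unequal left and right turn rates, and time-varying barriers are not determined here.
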